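# Exact or bisection: The value of a doubly non-negative relaxation for the edge expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hrga, Siebenhofer and Wiegele (2024) derived a doubly non-negative relaxation for the edge expansion $h(G)$ of a graph. In their experiments, its gap is almost zero on some graphs and substantial on others. We determine the value of this relaxation on every graph up to a constant factor, and we show that it is exact unless it is comparable to the semidefinite bound for minimum bisection.

Let $\beta(G)$ be that bound divided by $n/2$. For graphs of even order $n$, the value of the relaxation lies between $\min\{h(G),\beta(G)/6\}$ and $\min\{h(G),\beta(G)\}$. For odd order, only the constant in the upper bound changes. With all triangle inequalities added, the relaxation is exact as soon as every balanced cut is worse than the optimal cut by a factor of order $\sqrt{\log n}$. On such graphs an optimal cut can be found in polynomial time.

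## 1 Introduction

Consider a simple graph $G=(V,E)$ with $V=\{1,\dots,n\}$ and $n\ge3$, and put $k=\lfloor n/2\rfloor$. Writing $\partial S$ for the set of edges with exactly one end in $S$, the edge expansion of $G$ is
$$h(G)=\min\Big\{\frac{|\partial S|}{|S|} : 1\le |S|\le k\Big\}.$$
This number is NP-hard to compute. The classical lower bound is $\lambda_2/2$, where $\lambda_2$ is the second smallest Laplacian eigenvalue. Exact algorithms based on semidefinite programming are given in [9].

Using the convexification technique of He, Liu and Tawarmalani [10], the authors of [12] obtained a doubly non-negative (DNN) relaxation, called (DNN-P), and strengthened it by triangle inequalities. They proved that it dominates a smaller, basic DNN relaxation. Their numerical results are uneven. Without any cutting planes, the gap of (DNN-P) is at most 1% on 19 instances, while it is between 12% and 21% on all of their grevlex instances. The gap of the basic relaxation is never below 21%. This raises the question of which graph parameter (DNN-P) actually computes, and when it is exact.

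We answer this question in terms of
$$\beta(G)=\frac1{2n}\min\{\langle L,X\rangle : X\succeq0,\ \operatorname{diag}(X)=e,\ Xe=0\},$$
where $L$ is the Laplacian and $e$ is the all-ones vector. For even $n$, the number $\frac n2\beta(G)$ is the standard semidefinite bound on the bisection width, which equals Boppana's eigenvalue bound [4,17]. We also use the expansion of balanced sets,
$$b(G)=\min\Big\{\frac{|\partial S|}{|S|} : \frac n4\le |S|\le \frac n2\Big\}\ \ge\ h(G).$$
Let $h_P(G)$ be the optimal value of (DNN-P), and let $h_\triangle(G)$ be its value after adding all triangle inequalities of the type used in [12]. We prove the following results.

- For even $n$,
$$\min\{h(G),\beta(G)/6\}\le h_P(G)\le\min\{h(G),\beta(G)\}.$$
Hence the relaxation is exact if $\beta\ge6h$, and it is not exact if $\beta<h$. For odd $n$ the same holds with an absolute constant in front of $\beta$ in the upper bound (Theorem 6).
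- The number 6 cannot be replaced by any number below 2 (Proposition 7).
- For an absolute constant $C$,
$$h_\triangle(G)\ge\min\Big\{h(G),\frac{b(G)}{C\sqrt{\log n}}\Big\}$$
(Theorem 9). Both lower bounds come with a lossless rounding, which gives an exact polynomial-time algorithm (Corollary 10).
- Without cutting planes, the relaxation is exact with high probability on the giant component of $G(n,c/n)$, for every $c>1$ (Corollary 12).

The closest earlier result is that of Arora, Rao and Vazirani [2], which yields $h_\triangle\ge h/O(\sqrt{\log n})$. Their analysis also gives a constant factor when many vectors of the solution lie in a small ball. Theorem 9 uses their structure theorem, and shows that the factor $\sqrt{\log n}$ is lost only against balanced cuts, while nothing is lost against the other cuts. Theorem 6 uses neither their theorem nor the triangle inequalities.

Arora, Ge and Sinop [1] obtain $(1+\varepsilon)$-approximations in the opposite regime, where small sets expand much better than the optimal set. Exactness of a semidefinite relaxation under a polylogarithmic margin is known for stable max-cut instances [15]. Stability forces the optimum to be unique, whereas our hypotheses allow many optimal sets. Finally, if a set of at most $k$ vertices containing an optimal set is given, then $h(G)$ can be computed by maximum flows [13]. We do not assume that such a set is known.

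**Outline.** Section 2 states the relaxations. In Section 3 we compare (DNN-P) with the bisection bound, and in Section 4 we treat the triangle inequalities. Section 5 contains consequences and a comparison with the basic relaxation. Section 6 concludes.

**Notation.** We write $J=ee^\top$, $\langle X,Y\rangle=\operatorname{tr}(XY)$ and $t_+=\max\{t,0\}$. The relations $X\succeq0$ and $X\ge0$ mean positive semidefinite and entrywise non-negative. The vector $\operatorname{diag}(X)$ is the diagonal of $X$, and $\operatorname{Diag}(y)$ is the diagonal matrix with diagonal $y$. A *correlation matrix* is a positive semidefinite matrix with diagonal $e$. The incidence vector of a set $S$ is $\mathbf 1_S$. Logarithms are natural, and we often omit the argument $G$.

## 2 The relaxations

### 2.1 A reduced form of (DNN-P)

The matrix variable of (DNN-P) has order $2n+3$. Its rows and columns correspond to the affine functions
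$$x_i,\qquad 1-x_i,\qquad k-e^\top x,\qquad e^\top x-1,\qquad 1 .$$
Let $W$ be the matrix whose rows are the coefficient vectors of these functions. By the facial reduction in [12, Proposition 4 and Lemma 5], the feasible matrices are those of the form $WRW^\top\ge0$ with
$$R=\begin{pmatrix}Y&y\\y^\top&\rho\end{pmatrix}\succeq0,\qquad e^\top y=1,$$
in which the entries belonging to the products $x_i(1-x_i)$ vanish. The last condition says that $\operatorname{diag}(Y)=y$.

Writing out the entries, we see that $h_P$ is the minimum of $\langle L,Y\rangle$ subject to $R\succeq0$, $e^\top y=1$, $\operatorname{diag}(Y)=y$ and, for all $i,j$,
$$
\begin{aligned}
&0\le Y_{ij}\le y_i, &&\text{(1a)}\\
&(Ye)_i\le ky_i, &&\text{(1b)}\\
&y_i+y_j-Y_{ij}\le\rho, &&\text{(1c)}\\
&ky_i-(Ye)_i\le k\rho-1, &&\text{(1d)}\\
&0\le (Ye)_i-y_i\le1-\rho, &&\text{(1e)}\\
&e^\top Ye+k\rho\le k+1. &&\text{(1f)}
\end{aligned}
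$$
The non-negativity of the remaining entries follows from these constraints. To obtain $h_\triangle$, one adds
$$Y_{ij}+Y_{il}-Y_{jl}\le y_i\qquad\text{for all }i,j,l. \tag{2}$$
We have $h_P\le h_\triangle\le h$.

### 2.2 Level sets

Our lower bounds use only some of the constraints. Let $\mathcal K$ be the cone of all $Y\succeq0$ that satisfy (1a) and (1b) with $y=\operatorname{diag}(Y)$. For $Y\in\mathcal K$ put $D_{ij}=y_i+y_j-2Y_{ij}$. Then
$$\langle L,Y\rangle=\sum_{ij\in E}D_{ij}\qquad\text{and}\qquad D_{ij}\ge|y_i-y_j|. \tag{3}$$

The *median* $m$ of $Y$ is the $(k+1)$-th largest entry of $y$. At most $k$ entries are larger than $m$, and at most $n-k-1\le k$ are smaller. Let $S_t=\{i:y_i>t\}$ and
$$\sigma(Y)=\min\Big\{\frac{|\partial S_t|}{|S_t|} : t\ge m,\ S_t\ne\emptyset\Big\},$$
where $\min\emptyset=\infty$. This number is at least $h$, is computed by sorting $y$, and does not change when $Y$ is multiplied by a positive scalar. The usual co-area argument gives the following.

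**Lemma 1.** *Let $Y\in\mathcal K$, and let $\gamma$ be a real number with $0\le\gamma\le\sigma(Y)$. Let $\varphi$ be continuous, piecewise smooth and non-decreasing on $[0,\infty)$, with $\varphi=0$ on $[0,m]$. Then*
$$\sum_{ij\in E}|\varphi(y_i)-\varphi(y_j)|\ge\gamma\sum_i\varphi(y_i).$$
*In particular, if $m=0$, then $\langle L,Y\rangle\ge\gamma\operatorname{tr}(Y)$.*

*Proof.* The two sums equal $\int_m^\infty|\partial S_t|\varphi'(t)\,dt$ and $\int_m^\infty|S_t|\varphi'(t)\,dt$, respectively. For the last statement, take $\varphi(t)=t$ and use (3). ∎

When $m>0$, the level sets above the median account for only part of $\operatorname{tr}(Y)$. We will split each $D_{ij}$ into two summands. One is handled by Lemma 1 without any loss. The other is compared with a balanced partitioning problem and pays for the rest of the trace.

## 3 Comparison with the bisection bound

We use the vector form of $\beta$. The number $2n\beta$ is the minimum of $\sum_{ij\in E}\|w_i-w_j\|^2$ over unit vectors $w_1,\dots,w_n$ with $\sum_iw_i=0$.

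### 3.1 Balancing by reflections

The first step replaces the equation $Xe=0$ by an eigenvalue inequality. Moving points on a sphere until their center of mass vanishes is an idea that goes back to Hersch [11], who used conformal maps. Here we need a map with a bounded Lipschitz constant, and we use reflections.

**Lemma 2.** *Every correlation matrix $U$ with $\lambda_{\max}(U)\le n/2$ satisfies*
$$\sum_{ij\in E}(1-U_{ij})\ge\frac{n\beta}{4}.$$

*Proof.* Since $\lambda_{\max}(J)=n$, there is $s\in[0,1]$ such that $U'=(1-s)U+sJ$ has largest eigenvalue exactly $n/2$. Write $U'$ as the Gram matrix of unit vectors $u_1,\dots,u_n$. The matrix $\sum_iu_iu_i^\top$ has the same non-zero eigenvalues as $U'$, so it has a unit eigenvector $a$ with eigenvalue $n/2$. Define
$$w_i=2(u_i^\top a)u_i-a .$$
This is the reflection of $a$ in the line spanned by $u_i$, and hence a unit vector. Moreover, $\sum_iw_i=2\cdot\frac n2a-na=0$.

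The operator norm of $u_iu_i^\top-u_ju_j^\top$ is $\sqrt{1-(u_i^\top u_j)^2}$. Therefore
$$\|w_i-w_j\|^2\le4\big(1-(U'_{ij})^2\big)\le8(1-U'_{ij})\le8(1-U_{ij}).$$
Summing over the edges gives $2n\beta\le8\sum_{ij\in E}(1-U_{ij})$. ∎

### 3.2 Normalizing at the median

Next we turn a matrix $Y\in\mathcal K$ into a correlation matrix. Constraint (1b) is a spreading constraint of the kind used for small-set expansion in [3], and normalizations of vector solutions are a known tool in that setting [3,5]. For an exactness result, the normalization must leave the variation of $y$ far above the median essentially unused. We achieve this by inverting the long vectors in the unit sphere. Define
$$g(t)=\begin{cases}t,&0\le t\le1,\\2-1/t,&t\ge1,\end{cases}\qquad\qquad f(t)=t-g(t).$$
Both functions are non-decreasing, and $f=0$ on $[0,1]$.

**Lemma 3.** *Let $Y\in\mathcal K$ have median $1$. Then there is a correlation matrix $U$ with $\lambda_{\max}(U)\le k$ such that*
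$$(1-U_{ij})+|f(y_i)-f(y_j)|\le D_{ij}\qquad\text{for all }i,j.$$

*Proof.* Let $Q$ be the diagonal matrix with $Q_{ii}=1/\max\{1,y_i\}$, let $T_t=\{i:y_i<t\}$, and set
$$U=QYQ+\int_0^1\mathbf 1_{T_t}\mathbf 1_{T_t}^\top\,dt+\int_1^\infty\mathbf 1_{S_t}\mathbf 1_{S_t}^\top\,\frac{dt}{t^2}.$$
If $y_i\le1$, then $U_{ii}=y_i+(1-y_i)$. If $y_i>1$, then $U_{ii}=1/y_i+(1-1/y_i)$. Thus $\operatorname{diag}(U)=e$.

Consider the property
$$0\preceq Z\preceq k\operatorname{Diag}(\operatorname{diag}(Z)). \tag{4}$$
By (1a) and (1b), the matrix $k\operatorname{Diag}(y)-Y$ is diagonally dominant with non-negative diagonal. Hence $Y$ satisfies (4), and so does $QYQ$. By the Cauchy–Schwarz inequality, $\mathbf 1_S\mathbf 1_S^\top$ satisfies (4) whenever $|S|\le k$. This applies to all sets in the two integrals, because the median is 1. Property (4) is preserved under non-negative combinations, so $0\preceq U\preceq kI$.

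Now suppose $y_j\le y_i$ and put $r=y_j-Y_{ij}\ge0$, so that $D_{ij}=y_i-y_j+2r$. Evaluating the integrals gives
$$1-U_{ij}=\begin{cases}
r+y_i-y_j,& y_i\le1,\\[2pt]
\dfrac{r}{y_iy_j}+\dfrac1{y_j}-\dfrac1{y_i},& y_j\ge1,\\[8pt]
\dfrac r{y_i}+1-\dfrac{y_j}{y_i},& y_j<1<y_i .
\end{cases}$$
In each case $1-U_{ij}\le r+g(y_i)-g(y_j)$. In the third case this follows from
$$g(y_i)-g(y_j)-\Big(1-\frac{y_j}{y_i}\Big)=(1-y_j)\Big(1-\frac1{y_i}\Big)\ge0.$$
Adding $f(y_i)-f(y_j)$ yields the upper bound $r+y_i-y_j\le D_{ij}$. ∎

The three lemmas combine to give the lower bound.

**Proposition 4.** *Every $Y\in\mathcal K$ satisfies $\langle L,Y\rangle\ge\min\{\sigma(Y),\beta/6\}\operatorname{tr}(Y)$.*

*Proof.* Let $\gamma=\min\{\sigma(Y),\beta/6\}$. If $m=0$, the claim is part of Lemma 1. Otherwise we scale $Y$ so that $m=1$. Lemmas 3, 2 and 1 give
$$\langle L,Y\rangle\ge\sum_{ij\in E}(1-U_{ij})+\sum_{ij\in E}|f(y_i)-f(y_j)|\ge\frac{n\beta}4+\gamma\sum_if(y_i).$$
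We have $g(y_i)\le2$ for all $i$, and $g(y_i)>1$ for at most $k$ indices. Hence $\sum_ig(y_i)\le 3n/2$, and so $n\beta/4\ge\gamma\sum_ig(y_i)$. Since $f(t)+g(t)=t$, the claim follows. ∎

### 3.3 Feasible points from the bisection bound

For upper bounds on $h_P$ we have to respect all of the constraints. The following construction will be used twice.

**Lemma 5.** *Let $0<p\le1/4$, and let $U\ge0$ be a correlation matrix with $U\succeq pJ$ and $Ue\le\big(k-\frac1{2p}\big)e$. Then $h_P\le\langle L,U\rangle/n$.*

*Proof.* Take $Y=U/n$, $y=e/n$ and $\rho=1/(pn)$. Then $Y-yy^\top/\rho=(U-pJ)/n\succeq0$, so $R\succeq0$. Constraints (1a) and (1b) are clear. Constraint (1c) holds because $\rho\ge4/n$. Since $3k\ge n$, we have $k\rho-1\ge4k/n-1\ge k/n$, which gives (1d).

Finally, $y_i\le(Ye)_i\le k/n-\rho/2\le(1-\rho)/2$, and this implies (1e). Summing over $i$ gives $e^\top Ye\le k-n\rho/2\le k-k\rho$, which implies (1f). ∎

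We can now state the main result.

**Theorem 6.** *For every graph of even order,*
$$\min\{h,\beta/6\}\le h_P\le\min\{h,\beta\}.$$
*There is an absolute constant $C_0$ such that for every graph of odd order,*
$$\min\{h,\beta/6\}\le h_P\le\min\{h,C_0\beta\}.$$

*Proof.* The lower bounds follow from Proposition 4 and $\sigma(Y)\ge h$. We know that $h_P\le h$. Let $X$ be optimal in the definition of $\beta$.

Suppose that $n$ is even, and take $Y=(J+X)/(2n)$, $y=e/n$ and $\rho=2/n=1/k$. Then
$$Y-yy^\top/\rho=X/(2n)\succeq0,\qquad 0\le Y_{ij}\le1/n,\qquad Ye=ky=e/2.$$
Constraints (1a)–(1f) follow by substitution. The objective value is $\beta$.

Suppose that $n$ is odd, and put $s_i=\sum_j(1-X_{ij}^2)$. Assume first that $s_i\ge10$ for all $i$. Let $U_{ij}=(1+X_{ij})^2/4$. By the Schur product theorem, $U$ is a correlation matrix with $U\succeq J/4$. Since $Xe=0$, its $i$-th row sum is $n/2-s_i/4\le k-2$. Moreover, $1-U_{ij}\le1-X_{ij}$. Lemma 5 with $p=1/4$ gives $h_P\le\langle L,X\rangle/n=2\beta$.

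Assume now that $s_r<10$ for some $r$, and put $\xi_j=X_{rj}$. Then $\xi_r=1$ and $\sum_j\xi_j=0$. The numbers $\xi_j$ are projections of the Gram vectors of $X$ onto a line, so
$$\sum_{ij\in E}(\xi_i-\xi_j)^2\le2n\beta. \tag{5}$$
In sorted order, some two consecutive values of $\xi$ differ by at least $1/n$. Cutting between them shows $h\le2n^3\beta$, which settles the case $n<40$.

Let $n\ge40$. At most 13 of the $\xi_j$ lie in $[-\frac12,\frac12]$, so this interval contains an open interval of length $1/14$ that is free of them. Let $S$ be the set of vertices above that open interval. By (5), $|\partial S|\le392n\beta$. Put $\chi_j=1$ for $j\in S$ and $\chi_j=-1$ otherwise. Then $\chi_j\xi_j\ge-\frac12$, and therefore
$$|\chi_j-\xi_j|=\frac{1-\xi_j^2}{1+\chi_j\xi_j}\le2(1-\xi_j^2).$$
It follows that $|\sum_j\chi_j|<20$, so both sides of the cut have at least $n/4$ vertices. Thus $h_P\le h\le1568\beta$. ∎

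For even $n$, the integrality gap $h/h_P$ of every connected graph therefore lies between $\max\{1,h/\beta\}$ and $\max\{1,6h/\beta\}$. For example, an even cycle has $h=4/n$, and the $n$-th roots of unity give $\beta\le2\pi^2/n^2$. Its gap is at least $2n/\pi^2$.

### 3.4 A constant factor is necessary

One might hope that $h_P=\min\{h,\beta\}$ for even $n$. This fails by a factor approaching 2.

**Proposition 7.** *For every $\varepsilon>0$ there is a connected graph of even order with $\beta<h$ and $h_P\le(\frac12+\varepsilon)\beta$.*

*Proof.* Fix an even $r\ge4$ and an integer $\ell\ge15$. Take a clique $B_0$ with $(r-2)N$ vertices and cliques $B_1,\dots,B_r$ with $N$ vertices each. Join one fixed vertex of $B_0$ to each $B_q$, $q\ge1$, by a new path with $\ell$ edges. The order $n=(2r-2)N+r(\ell-1)$ is even. Asymptotic notation refers to $N\to\infty$.

A cut that splits a clique has at least $N-1$ edges, so its ratio is bounded away from zero. The same is true of a cut with all cliques on one side. Every other cut separates some number $q\ge1$ of cliques from $B_0$, and has ratio at least $q/(qN+r\ell)$. Hence $nh\ge2r-2-o(1)$.

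To bound $h_P$, take orthonormal vectors $a_0,\dots,a_r$ and assign $a_q$ to all vertices of $B_q$. Place the vertices of the $q$-th path at equal angles on the quarter circle from $a_0$ to $a_q$. The Gram matrix $U^0$ of this assignment is non-negative. Each of its row sums is at most the norm of the sum of all the vectors, which is at most $N\sqrt{(r-2)^2+r}+r\ell$. We have $\sqrt{(r-2)^2+r}<r-1$ and $k\ge(r-1)N$. So Lemma 5 applies to $pJ+(1-p)U^0$ for a small fixed $p$ and all large $N$. It gives
$$nh_P\le\langle L,U^0\rangle\le\frac{r\pi^2}{4\ell}. \tag{6}$$
In particular $6h_P<h$ for large $N$. Theorem 6 then shows that $\beta\le6h_P<h$, and hence that $n\beta=O(1)$.

Let $w_1,\dots,w_n$ be optimal vectors for $\beta$. A clique $B$ with mean vector $\bar w$ contributes $|B|\sum_{i\in B}\|w_i-\bar w\|^2$ to $2n\beta$. Thus the vectors of each clique are within $o(1)$ of each other. Let $z_q$ be the vector at the path end in $B_q$, and let $\theta_q$ be the angle between $z_0$ and $z_q$. From $\sum_iw_i=0$ we get $(r-2)z_0+\sum_{q\ge1}z_q=o(1)$, and so
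$$\sum_{q\ge1}(1+\cos\theta_q)=2+o(1).$$
Since $1+\cos\theta\ge2(\pi-\theta)^2/\pi^2$ on $[0,\pi]$, we have $\sum_q(\pi-\theta_q)^2\le\pi^2+o(1)$. The triangle inequality in $\mathbb R^r$ gives $\sum_q\theta_q^2\ge\pi^2(\sqrt r-1)^2-o(1)$.

The $q$-th path contributes at least $(1-\eta_\ell)\theta_q^2/\ell$ to $2n\beta$, where $\eta_\ell\to0$ as $\ell\to\infty$. This is clear if one of its chords is longer than $\pi/\sqrt\ell$. Otherwise the ratio of each chord to its arc tends to 1 uniformly as $\ell\to\infty$, and the claim follows from the Cauchy–Schwarz inequality. We obtain
$$n\beta\ge(1-\eta_\ell)\frac{\pi^2(\sqrt r-1)^2}{2\ell}-o(1).$$
Comparing this with (6), and choosing first $r$ and $\ell$ and then $N$ large, proves the statement. ∎

## 4 Strengthening by triangle inequalities

Since $D_{ij}+D_{il}-D_{jl}=2(y_i-Y_{ij}-Y_{il}+Y_{jl})$, the inequalities (2) say that $D$ satisfies the triangle inequality. The numbers $D_{ij}$ are also squared Euclidean distances. We can therefore use the structure theorem of Arora, Rao and Vazirani.

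**Theorem 8** ([2]; for this form see also [16]). *For every $\alpha>0$ there is $c>0$ with the following property. Let $d$ be a matrix of squared Euclidean distances between $N\ge2$ points. Suppose that $d$ satisfies the triangle inequality, that $d_{ij}\le1$ for all $i,j$, and that $\sum_{i,j}d_{ij}\ge\alpha N^2$. Then there are index sets $A$ and $B$, each of size at least $cN$, such that $d_{ij}\ge c/\sqrt{\log N}$ for all $i\in A$ and $j\in B$.*

As in Section 3, we apply this tool to one summand of $D$ and leave the other to Lemma 1.

**Theorem 9.** *There is an absolute constant $C$ such that every $Y\in\mathcal K$ satisfying (2) fulfills*
$$\langle L,Y\rangle\ge\min\Big\{\sigma(Y),\frac{b}{C\sqrt{\log n}}\Big\}\operatorname{tr}(Y).$$
*Consequently $h_\triangle\ge\min\{h,\,b/(C\sqrt{\log n})\}$, and $h_\triangle=h$ whenever $b\ge C\sqrt{\log n}\,h$.*

*Proof.* By Lemma 1 and scaling, we may assume $m=1$. Let $\varphi(t)=(t-3)_+$ and define
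$$D'_{ij}=D_{ij}-|\varphi(y_i)-\varphi(y_j)|,\qquad \mathcal E=\sum_{ij\in E}D'_{ij}.$$
We construct a balanced cut with $O(\mathcal E\sqrt{\log n})$ edges.

*Step 1: separated sets.* We claim that there is an absolute constant $c\in(0,1]$ with the following property, where $\Delta=c/\sqrt{\log n}\le1$. Every $P\subseteq V$ with $|P|\ge3n/4$ contains sets $A$ and $B$, each of size at least $cn$, such that $y_j\le2$ for $j\in B$ and $D_{ij}\ge\Delta$ for $i\in A$, $j\in B$.

Let $M=\{i\in P:y_i\le2\}$. If $|P\setminus M|\ge n/20$, take $A=P\setminus M$ and $B=\{j\in P:y_j\le1\}$. Then $|B|\ge n/4$, and the distances between $A$ and $B$ are at least 1 by (3).

Otherwise $|M|\ge7n/10$, so at least $n/5$ indices $i\in M$ have $y_i\ge1$. For each of them, (1a) and (1b) give
$$\sum_{j\in M}D_{ij}\ge\sum_{j\in M}(y_i-Y_{ij})\ge(|M|-k)y_i\ge\frac n5 .$$
On $M$ we also have $D_{ij}\le y_i+y_j\le4$. Theorem 8, applied to $D/4$ on $M$ with $\alpha=1/100$, proves the claim.

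*Step 2: a cheap cut between $A$ and $B$.* Define
$$F_i=\min\Big\{\min_{a\in A}D_{ia},\ \Delta,\ (3-y_i)_+\Big\}\qquad(i\in V).$$
Then $F=0$ on $A$ and $F=\Delta$ on $B$. The triangle inequality and (3) give $|F_i-F_j|\le D_{ij}$.

In fact, $|F_i-F_j|\le D'_{ij}$. To see this, let $y_j\le y_i$. If $y_i\le3$, then $D'_{ij}=D_{ij}$. If $y_i>3$, then $F_i=0$ and
$$0\le F_j\le(3-y_j)_+=(y_i-y_j)-\big(\varphi(y_i)-\varphi(y_j)\big)\le D'_{ij}.$$
Hence $\int_0^\Delta|\partial\{i:F_i>t\}|\,dt\le\mathcal E$. So there is a set $T\subseteq V$ with $B\subseteq T$, $A\cap T=\emptyset$ and $|\partial T|\le\mathcal E/\Delta$.

*Step 3: a balanced cut.* Start with $P=V$. As long as $|P|>3n/4$, find $T$ by Steps 1 and 2, and replace $P$ by the larger of $P\cap T$ and $P\setminus T$. Each round removes at least $cn$ vertices, so there are at most $1/c$ rounds. The final set satisfies $3n/8\le|P|\le3n/4$, and each edge of $\partial P$ lies in one of the cuts $\partial T$. Therefore
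$$\frac{nb}4\le|\partial P|\le\frac{\mathcal E}{c\Delta}=\frac{\mathcal E\sqrt{\log n}}{c^2}.$$

Now put $C=12/c^2$ and $\gamma=\min\{\sigma(Y),b/(C\sqrt{\log n})\}$. The last display shows that $\mathcal E\ge3n\gamma$. With Lemma 1 we conclude that
$$\langle L,Y\rangle=\mathcal E+\sum_{ij\in E}|\varphi(y_i)-\varphi(y_j)|\ge\gamma\sum_i\big(3+(y_i-3)_+\big)\ge\gamma\operatorname{tr}(Y).\qquad∎$$

## 5 Consequences

### 5.1 Computing an optimal set

Proposition 4 and Theorem 9 are stated in terms of $\sigma(Y)$, so they also provide a rounding procedure.

**Corollary 10.** *There is a polynomial-time algorithm that returns a set attaining $h(G)$ for every graph with $\beta\ge7h$ or $b\ge2C\sqrt{\log n}\,h$.*

*Proof.* We may assume that $G$ is connected and $n\ge4$, so $h\ge1/k$. Minimize $\langle L,Y\rangle$ over all $Y\in\mathcal K$ of trace 1 that satisfy (2). The optimal value is at most $h$. The feasible set is bounded, and a multiple of $I+J/(2n)$ satisfies all non-trivial inequalities with inverse polynomial slack. Hence the ellipsoid method [8] finds in polynomial time a feasible $Y$ with
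$$\langle L,Y\rangle\le h+\frac1{7k^2}<\frac76h.$$
By Proposition 4 or Theorem 9, it follows that $\sigma(Y)\le\langle L,Y\rangle<h+1/k^2$. Distinct fractions with denominators at most $k$ differ by at least $1/k^2$. Thus $\sigma(Y)=h$, and the best level set is optimal. ∎

### 5.2 A combinatorial condition for exactness of (DNN-P)

Hyperplane rounding turns Theorem 6 into a condition on cuts. It involves only the average degree $\bar d=2|E|/n$.

**Corollary 11.** *Every graph with at least one edge satisfies*
$$h_P\ge\min\Big\{h,\frac{b^2}{96\,\bar d}\Big\}.$$

*Proof.* Cut optimal vectors $w_1,\dots,w_n$ for $\beta$ by a random hyperplane through the origin, and let $S$ be one side. Two vertices whose vectors form the angle $\theta$ are separated with probability $\theta/\pi$. By [7] and the concavity of the sine,
$$0.878\,\frac{1-w_i^\top w_j}2\le\frac\theta\pi\le\frac{\|w_i-w_j\|}2 .$$
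Since $\sum_iw_i=0$, the expectation of $|S|(n-|S|)$ is at least $0.878\,n^2/4$. This product never exceeds $n^2/4$, and it is below $3n^2/16$ if one side has fewer than $n/4$ vertices. Hence both sides have at least $n/4$ vertices with probability at least $1/2$. By the Cauchy–Schwarz inequality,
$$\frac{nb}8\le\mathbb E|\partial S|\le\frac12\sqrt{2n\beta|E|}=\frac n2\sqrt{\bar d\beta}.$$
Thus $\beta\ge b^2/(16\bar d)$, and Theorem 6 applies. ∎

Even cycles show that this bound is attained up to a constant factor. The condition applies in particular to sparse random graphs.

**Corollary 12.** *Fix $c>1$, and let $H$ be the largest component of $G(n,c/n)$. Then $h_P(H)=h(H)$ with probability tending to 1.*

*Proof.* The following known facts hold with probability tending to 1. The graph $H$ has $\Theta(n)$ vertices and $O(n)$ edges. For every $\eta>0$ there is $\delta>0$ such that every partition of $H$ into two parts with at least $\eta n$ vertices each cuts at least $\delta n$ edges [14]. Finally, $H$ contains a path of $\Omega(\log n)$ vertices of degree two [6].

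So $b(H)^2/\bar d(H)$ is bounded away from zero, while $h(H)=O(1/\log n)$. Corollary 11 gives the claim. ∎

### 5.3 Comparison to the basic DNN relaxation

The basic relaxation of [12] minimizes $\langle L,Y\rangle$ subject to $R\succeq0$, $R\ge0$, $\operatorname{diag}(Y)=y$, $e^\top y=1$, $1/k\le\rho\le1$ and $1\le e^\top Ye\le k$. Let $h_0$ be its value. In contrast to $h_P$, it never improves the spectral bound by more than a constant factor.

**Proposition 13.** *For every graph, $\lambda_2/2\le h_0\le2\lambda_2$.*

*Proof.* The lower bound follows from $L\succeq\lambda_2(I-J/n)$, and is contained in [9, Proposition 2.1].

For the upper bound, choose an eigenvector $z\perp e$ for $\lambda_2$ with at most $k$ positive entries, and let $x$ be its positive part, scaled to unit length. On the support of $x$ we have $(Lx)_i\le\lambda_2x_i$, so $x^\top Lx\le\lambda_2$. Write $x_i=\sin\theta_i$ with $\theta_i\in[0,\pi/2]$. Let $R$ be the Gram matrix of the plane vectors $v_i=x_i(\sin\theta_i,\cos\theta_i)$ and $(1,0)$. It is feasible, since $\rho=1$, $Y_{ii}=y_i=x_i^2$ and $1\le e^\top Ye\le(e^\top x)^2\le k$.

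For $i\ne j$ we have $x_i^2+x_j^2\le1$, and hence $\theta_i+\theta_j\le\pi/2$. Therefore
$$(x_i-x_j)^2=4\cos^2\frac{\theta_i+\theta_j}2\,\sin^2\frac{\theta_i-\theta_j}2\ge\frac12\sin^2(\theta_i-\theta_j)=\frac12\|v_i-v_j\|^2 .$$
Summing over the edges gives $h_0\le2\lambda_2$. ∎

As an example, attach a pendant path with $q$ vertices to a clique with $4q$ vertices. Then $h=\Theta(1/n)$ and $b=\Omega(n)$, so (DNN-P) is exact for large $q$ by Corollary 11. A test vector that grows linearly along the path gives $\lambda_2=O(1/n^2)$. Hence $h_P$ exceeds $h_0$ by a factor $\Omega(n)$.

## 6 Conclusion

The relaxation (DNN-P) either equals the edge expansion or lies within a constant factor of the semidefinite bisection bound. With triangle inequalities, it can fail to be exact only if some balanced cut is within a factor $O(\sqrt{\log n})$ of the optimum. Apart from positive semidefiniteness, the constraints of (DNN-P) responsible for this are (1a) and (1b).

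We have not determined the best constant in the lower bound of Theorem 6, which lies between 2 and 6, and we have made no attempt to optimize $C_0$. We also leave open whether the factor $\sqrt{\log n}$ is necessary for the exactness statement in Theorem 9.
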